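# An optimal converse to the Sherrington–Kirkpatrick bound for Deep Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alberici, Barra, Contucci and Mingione bounded the quenched pressure of a $K$-layer Deep Boltzmann Machine from below by $K$ Sherrington–Kirkpatrick pressures. Their argument applies when each layer is an arbitrary finite weighted set of unit vectors. In this generality we prove an asymptotic upper bound in terms of the same $K$ models. Its correction term is optimal: for every depth and all rational form factors, it is approached at low temperature by binary neurons subject to deterministic constraints inside the layers. For two identical layers, the ground state energy can exceed the lower bound by any factor smaller than $(1+\sqrt2)/2$, and asymptotically by no larger factor. At zero temperature the result is dimension-free. It gives the optimal asymptotic constants in the comparison of a Gaussian bilinear form with a Gaussian quadratic form on arbitrary subsets of a sphere.

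**Keywords.** Spin glasses, Boltzmann machines, Gaussian comparison, synchronisation.

## 1 Introduction and results

Multi-species versions of the Sherrington–Kirkpatrick (SK) model were first solved under a convexity assumption on the interactions [3, 19]. The Deep Boltzmann Machine (DBM), in which only consecutive layers interact, violates that assumption. Alberici, Barra, Contucci and Mingione [1] found that an interpolation with a definite sign is available all the same. It bounds the pressure from below by independent SK models placed on the layers. The bound was developed at arbitrary depth in [2]. Related one-species bounds for symmetric and balanced models were obtained by Issa [14] and by Bates and Sohn [4].

Much more is now known when the neurons are a priori independent. Mourrat [16] proved an upper bound through a Hamilton–Jacobi equation. The limiting pressure was then identified for centred Ising spins [9] (see also [7]), for Ising spins in a field [6] and for vector spins [5]. Spherical layers are treated in [10]. In particular, Chen, Issa and Mourrat [9] showed that the bound of [1] is exact for two equal layers of unbiased binary neurons.

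The interpolation of [1] does not use independence. It applies unchanged if a layer carries any deterministic energy or any constraint, such as the one defining a softmax unit. We ask how much it can lose in this generality, which the variational formulas above do not cover.

The answer is simplest for two identical layers. If $P$ is the pressure of the SK model on one layer, we prove
$$
P\big(\beta/\sqrt2\big)\;\le\; p^{DBM}(\beta)\;\le\;\tfrac12\Big[P\big(\beta/\sqrt2\big)+P(\beta)\Big]+o(1),
\tag{1}
$$
uniformly over the choice of the layer. The first inequality is that of [1]. In the second, the weight $\frac12$ of $P(\beta)$ cannot be lowered.

At zero temperature we obtain a statement on Gaussian matrices. Let $J$ have independent standard Gaussian entries, and let $S$ be any set of unit vectors. Then
$$
\sqrt2\;\le\;\frac{\mathbb E\sup_{\sigma,\tau\in S}\,\sigma\cdot J\tau}{\mathbb E\sup_{\sigma\in S}\,\sigma\cdot J\sigma}\;\le\;1+\frac1{\sqrt2}+o(1)
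\tag{2}
$$
as the denominator tends to infinity, uniformly in the dimension. Both constants are optimal. To our knowledge these upper bounds are new, even for independent units of a general type.

A single Gaussian comparison with SK models cannot give them. An inequality $1-xy\le A(1-x^2)+A'(1-y^2)$ on $[0,1]^2$ forces $A,A'\ge1$, which leads to the constant $2$ in (2). Chevet's inequality [11] has the same limitation. We use instead two decoupled models for each pair of adjacent layers, and we prove that at least one of the two dominates whenever the overlaps are synchronised. Synchronisation is due to Panchenko [19], and the idea of enforcing it at an extremum of the interpolating pressure is due to Mourrat [16].

Section 2 fixes the notation. Section 3 proves a comparison principle that allows a choice among several models. Section 4 combines it with a rearrangement inequality to bound the pressure at any depth, and Section 5 treats the ground state. Section 6 constructs the extremal machines. These need constraints inside the layers: for unconstrained binary neurons in zero field, the loss at zero temperature is below five per cent (Remark 3).

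## 2 Definitions

Fix $K\ge2$ and positive integers $N_1,\dots,N_K$ with sum $N$. Set $\lambda_p=N_p/N$, $\lambda_0=\lambda_{K+1}=0$, and
$$
d_p=\lambda_{p-1}+\lambda_{p+1},\qquad w_p=\lambda_p\lambda_{p+1},\qquad W_p=w_{p-1}+w_p=\lambda_pd_p,\qquad \gamma=\sqrt2-1 .
$$

**Definition 1.** A *layer* is a nonempty finite set $S_p$ of unit vectors in a Euclidean space of any dimension, with weights $\mu_p:S_p\to(0,\infty)$. It is *binary* if $S_p\subseteq N_p^{-1/2}\{-1,1\}^{N_p}$ and $\mu_p\equiv1$.

For $\sigma,\tau\in\Sigma=S_1\times\dots\times S_K$ we write $\mu(\sigma)=\prod_p\mu_p(\sigma_p)$. Their overlap is $x(\sigma,\tau)=(\sigma_p\cdot\tau_p)_{p\le K}\in[-1,1]^K$.

**Definition 2.** Let $J^{(1)},\dots,J^{(K-1)}$ and $J$ be independent standard Gaussian matrices of the appropriate sizes. The Hamiltonians of the DBM and of the SK model on layer $p$ are
$$
H(\sigma)=\sum_{p=1}^{K-1}\sqrt{2Nw_p}\;\sigma_p\cdot J^{(p)}\sigma_{p+1},\qquad H_p^{SK}(\sigma_p)=\sqrt{N_p}\;\sigma_p\cdot J\sigma_p .
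$$
Their quenched pressures and ground state energies are
$$
p^{DBM}(\beta)=\frac1N\,\mathbb E\log\sum_{\sigma}\mu(\sigma)e^{\beta H(\sigma)},\qquad P_p(\beta)=\frac1{N_p}\,\mathbb E\log\sum_{\sigma_p}\mu_p(\sigma_p)e^{\beta H^{SK}_p(\sigma_p)},
$$
$$
e^{DBM}=\frac1N\,\mathbb E\max H,\qquad e_p=\frac1{N_p}\,\mathbb E\max H_p^{SK}.
$$

When every layer is a full hypercube, this is the model of [1] up to an immaterial sign. Each $P_p$ is convex and nondecreasing on $[0,\infty)$, with slope at most $e_p$.

For a polynomial $\xi$ in $K$ variables with nonnegative coefficients, let $X_\xi$ be a centred Gaussian process on $\Sigma$ with covariance $\xi(x(\sigma,\tau))$. Put $D_\xi(x)=\xi(\mathbf 1)-\xi(x)$, where $\mathbf 1=(1,\dots,1)$. The process $H$ has covariance $N\xi_*$, with
$$
\xi_*(x)=2\sum_{p=1}^{K-1}w_p\,x_px_{p+1}.
$$

**Remark 1.** For $a\in(0,\infty)^{K-1}$ let $\theta_p(a)=a_{p-1}^{-1}+a_p$, omitting the undefined term when $p=1$ or $p=K$. Let $r_p(a)=\lambda_p\sqrt{a_p}-\lambda_{p+1}/\sqrt{a_p}$. Theorem 1 of [1] reads
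$$
p^{DBM}(\beta)\ge L^*(\beta):=\sup_a\Big\{\sum_{p=1}^K\lambda_pP_p\Big(\beta\sqrt{\lambda_p\theta_p(a)}\Big)-\frac{\beta^2}2\sum_{p=1}^{K-1}r_p(a)^2\Big\}.
\tag{3}
$$
Its proof uses only the covariances, so it holds for all layers. The choice $a_p=\lambda_{p+1}/\lambda_p$ gives
$$
L^*(\beta)\ge L(\beta):=\sum_{p=1}^K\lambda_pP_p\big(\beta\sqrt{d_p}\big).
$$

## 3 A comparison principle for synchronised overlaps

In this section we show that a Gaussian comparison needs to be checked only on synchronised overlap distributions, and that the dominating model may depend on the distribution.

A *chain* is a set that is totally ordered for the coordinatewise order. Throughout, $0\le\delta\le\frac12$.

**Definition 3.** A finite measure $\rho$ on $[-1,1]^K$ is *$\delta$-ordered* if it is carried by the closed $\delta$-neighbourhood, in the supremum norm, of a compact chain in $[0,1]^K$. A polynomial $\xi_0$ is *$\delta$-dominated* by $\xi_1,\dots,\xi_M$ if
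$$
\int D_{\xi_0}\,d\rho\;\le\;\max_{1\le j\le M}\int D_{\xi_j}\,d\rho\qquad\text{for every $\delta$-ordered }\rho .
$$

To treat positive and zero temperature together, partition each $S_p$ into sets of diameter at most $\delta/2$. Call *cells* the products of these sets. For $m\in(0,1]$ define
$$
F_m(\xi)=\mathbb E\,\Psi(X_\xi),\qquad \Psi(y)=\log\sum_{\text{cells }c}\Big(\sum_{\sigma\in c}\mu(\sigma)\,e^{y_\sigma/m}\Big)^{m}.
$$
For $m=1$ this is the usual expected logarithm of the partition function.

**Proposition 1.** *Given $K,M,\delta$ and $B,\eta>0$, there is $n_0$ with the following property. Let $\xi_0,\dots,\xi_M$ have nonnegative coefficients, degree at most $3$ and $\xi_j(\mathbf 1)\le B$. Suppose that $\xi_0$ is $\delta$-dominated by $\xi_1,\dots,\xi_M$. Then for all layers, all partitions as above, all $m\in(0,1]$ and all real $n\ge n_0$,*
$$
F_m(n\xi_0)\le\max_{\xi\in\operatorname{conv}(\xi_1,\dots,\xi_M)}F_m(n\xi)+\eta n .
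\tag{4}
$$

We use the following published result. It combines the Dovbysh–Sudakov representation, Talagrand's positivity principle and Panchenko's ultrametricity theorem; see [17] and [18, Chapters 1–2].

**(U)** *Let $(R^{ij})_{i,j\ge1}$ be a random symmetric positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Assume the Ghirlanda–Guerra identities [13]*
$$
\ell\,\mathbb E\big[\varphi\,\psi(R^{1,\ell+1})\big]=\mathbb E\varphi\;\mathbb E\psi(R^{12})+\sum_{i=2}^{\ell}\mathbb E\big[\varphi\,\psi(R^{1i})\big]
\tag{5}
$$
*for all $\ell\ge2$, all continuous functions $\varphi$ of $(R^{ij})_{i,j\le\ell}$ and all polynomials $\psi$. Then almost surely $R^{12}\ge0$, and the two smallest of $R^{12},R^{13},R^{23}$ are equal.*

*Proof of Proposition 1.* Suppose that (4) fails along a sequence $n\to\infty$. The layers, the partitions, $m$ and the polynomials may all depend on $n$. Write $D_j=D_{\xi_j}$, and let $F^{\max}$ be the maximum in (4).

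*Step 1: the interpolating pressure.* Choose a representative in each cell. Let $\bar x(\sigma,\tau)$ be the overlap of the representatives of the cells of $\sigma$ and $\tau$. Then $|x-\bar x|_\infty\le\delta$.

Enumerate as $\psi_1,\psi_2,\dots$ the polynomials $(v\cdot x)^r$, where $r\ge1$ and $v$ is a rational probability vector. Let $h_k$ be independent centred Gaussian processes with covariances $\psi_k(\bar x)$. They have unit variance and are constant on cells.

Put $k_n=\lfloor n^{1/4}\rfloor$. For a probability vector $s=(s_0,\dots,s_M)$ and $z\in\mathbb R^{k_n}$, define
$$
\Phi(s,z)=\mathbb E\,\Psi\Big(\sum_{j=0}^M\sqrt{ns_j}\,X_{\xi_j}+\sum_{k\le k_n}z_kh_k\Big),
$$
with all processes independent. Jensen's inequality gives
$$
\Phi(s,0)\le\Phi(s,z)\le\Phi(s,0)+|z|^2/2.
\tag{6}
$$

The gradient $G(\sigma)=\partial_\sigma\Psi$ is a probability measure on $\Sigma$. We write $\langle\cdot\rangle$ for the average over independent replicas drawn from it. The rows of the Hessian of $\Psi$ sum to zero. For $\sigma\ne\tau$, with $c$ the cell of $\sigma$,
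$$
-\partial_\sigma\partial_\tau\Psi=G(\sigma)G(\tau)+\Big(\frac1m-1\Big)\frac{G(\sigma)G(\tau)}{G(c)}\,\mathbf 1_{\{\tau\in c\}} .
$$
As in the interpolation proof of the Sudakov–Fernique inequality [8], Gaussian integration by parts yields
$$
\partial_{s_j}\Phi=\frac n2\int D_j\,d(\pi_n+\nu_n).
\tag{7}
$$
Here $\pi_n$ is the law of $x(\sigma^1,\sigma^2)$ under $\mathbb E\langle\cdot\rangle$. The finite positive measure $\nu_n$ comes from pairs in the same cell, so it is carried by $[1-\delta,1]^K$. The right side of (7) is continuous in $s$, and hence the formula also holds for one-sided derivatives at the boundary.

*Step 2: an extremal point.* Let $\zeta=n^{1/3}$. By (6), the function
$$
\Theta(s,z)=\Phi(s,z)-\frac{\eta n}2\,s_0-2\sum_{k\le k_n}(z_k-\zeta)^2
$$
attains its maximum. From now on $(s,z)$ is a maximiser. Stationarity in $z_k$ reads
$$
4(z_k-\zeta)=z_k\big(1-\mathbb E\langle\psi_k(\bar x^{12})\rangle\big),
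$$
where $\bar x^{ij}=\bar x(\sigma^i,\sigma^j)$. Since $|\psi_k|\le1$, we get $\zeta\le z_k\le2\zeta$.

If $s_0=0$, then (6) gives $\Theta(s,z)\le F^{\max}+2n^{11/12}$. At the point with $s_0=1$ and all $z_k=\zeta$, however, $\Theta$ exceeds $F^{\max}+\eta n/2$. Therefore $s_0>0$ for large $n$.

Mass can then be moved from $s_0$ to any $s_j$, and this cannot increase $\Theta$. By (7),
$$
\int(D_0-D_j)\,d(\pi_n+\nu_n)\ge\eta\qquad\text{for all }j=1,\dots,M.
\tag{8}
$$

*Step 3: the Ghirlanda–Guerra identities.* We follow the device of [16]. Fix $k$. Let $\chi(y)$ be the random value of $\Psi$ when $z_k$ is replaced by $z_k+y$, and let $\bar\chi=\mathbb E\chi$. Both functions are convex. Maximality gives
$$
\bar\chi(y)-\bar\chi(0)-y\bar\chi'(0)\le2y^2\qquad(y\in\mathbb R).
$$
Since $h_k$ is constant on cells, it follows that
$$
\mathbb E\big\langle(h_k-\langle h_k\rangle)^2\big\rangle=\bar\chi''(0)\le4 .
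$$
By the convexity of $\chi$, for $y>0$ we also have
$$
\big|\langle h_k\rangle-\mathbb E\langle h_k\rangle\big|=|\chi'(0)-\bar\chi'(0)|\le2y+\frac1y\sum_{y'\in\{-y,0,y\}}|\chi(y')-\bar\chi(y')| .
$$
Take $y=n^{1/4}$. The function $\Psi$ is $1$-Lipschitz for the supremum norm, and each coordinate of its argument has variance $O(n)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\chi(y')=O(n)$. Therefore
$$
\mathbb E\big\langle|h_k-\mathbb E\langle h_k\rangle|\big\rangle=O(n^{1/4}).
$$

For a bounded function $\varphi$ of $(\bar x^{ij})_{i,j\le\ell}$, integration by parts gives
$$
\frac{\mathbb E\langle\varphi\,h_k(\sigma^1)\rangle-\mathbb E\langle\varphi\rangle\,\mathbb E\langle h_k\rangle}{z_k}
=\mathbb E\langle\varphi\rangle\,\mathbb E\langle\psi_k(\bar x^{12})\rangle+\sum_{i=2}^\ell\mathbb E\langle\varphi\,\psi_k(\bar x^{1i})\rangle-\ell\,\mathbb E\langle\varphi\,\psi_k(\bar x^{1,\ell+1})\rangle .
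$$
The left side is $O(n^{-1/12})$.

Pass to a subsequence along which the array $(\bar x^{ij})$ converges in law and $\pi_n$ converges weakly to some $\pi$. The $\psi_k$ and the constants span all polynomials in $K$ variables. So the limiting vector-valued array, still denoted $(\bar x^{ij})$, satisfies (5) for every such polynomial.

*Step 4: synchronisation.* This is the argument of [19]. Apply (U) to the arrays $\bar x_p$ and $(\bar x_p+\bar x_r)/2$. The law $\bar\pi$ of $\bar x^{12}$ is then carried by $[0,1]^K$. By (5) with $\ell=2$, the law of $(\bar x^{12},\bar x^{13})$ is at least $\frac12\bar\pi\otimes\bar\pi$.

Suppose that $\operatorname{supp}\bar\pi$ contains two incomparable points. Then, for some $p$ and $r$, with positive probability
$$
\bar x_p^{12}<\bar x_p^{13},\qquad \bar x_r^{13}<\bar x_r^{12}.
$$
On this event (U) gives $\bar x_p^{23}=\bar x_p^{12}$ and $\bar x_r^{23}=\bar x_r^{13}$. The $(2,3)$ entry of $\bar x_p+\bar x_r$ is thus strictly smaller than its $(1,2)$ and $(1,3)$ entries, contradicting (U).

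Hence $\operatorname{supp}\bar\pi\cup\{\mathbf 1\}$ is a compact chain. Both $\pi$ and every $\nu_n$ are carried by its closed $\delta$-neighbourhood, so $\pi+\nu_n$ is $\delta$-ordered. By domination, for each $n$ there is $j$ with
$$
\int(D_0-D_j)\,d(\pi+\nu_n)\le0 .
$$
Subtracting this from (8) gives $\int(D_0-D_j)\,d(\pi_n-\pi)\ge\eta$. This is impossible for large $n$, since the integrands have bounded degree and bounded coefficients. ∎

## 4 An upper bound for the quenched pressure of the DBM

The bound involves the change in the SK pressures when the inverse temperatures appearing in $L(\beta)$ are multiplied by $\sqrt2$. Set
$$
\Delta_p(\beta)=\frac{P_p\big(\beta\sqrt{2d_p}\big)-P_p\big(\beta\sqrt{d_p}\big)}{d_p},\qquad
\Gamma(\beta)=\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\max\{\Delta_p(\beta),\Delta_{p+1}(\beta)\}.
$$

**Theorem 1.** *For every $K\ge2$ and $\eta>0$ there is $n_0$ such that, for all form factors, all layers and all $\beta>0$ with $\beta^2N\ge n_0$,*
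$$
L(\beta)\;\le\;L^*(\beta)\;\le\;p^{DBM}(\beta)\;\le\;L(\beta)+\Gamma(\beta)+\eta\beta^2 .
\tag{9}
$$

For two identical layers with $\lambda_1=\lambda_2=\frac12$, this is (1).

The decoupled models used in the proof are built from the polynomials
$$
f(x)=\frac{x+2x^2}3+6\delta x,\qquad g(x)=\frac{x^3}3+6\delta x .
$$

**Lemma 1.** *The polynomial $xy$ is $\delta$-dominated by the pair $f(x)+g(y)$, $\;g(x)+f(y)$.*

*Proof.* Let $\rho$ be $\delta$-ordered, and put $u=1-x$, $v=1-y$. By symmetry we may assume $\int u\,d\rho\ge\int v\,d\rho$. We show that the first member of the pair then dominates. Expanding,
$$
(1-xy)-D_f(x)-D_g(y)=T(u,v)-\tfrac23u-6\delta(u+v),
\tag{10}
$$
where
$$
T(u,v)=v^2-\tfrac13v^3-uv+\tfrac23u^2 .
$$

We claim that every finite measure carried by a chain of points $(u,v)\in[0,1]^2$ satisfies
$$
\int T(u,v)\le\tfrac23\max\{U,V\},\qquad U=\int u,\quad V=\int v.
\tag{11}
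$$
On a chain, both coordinates are nondecreasing functions of their sum. We may therefore represent $u$ and $v$ as nonincreasing functions on $[0,\infty)$ with Lebesgue measure, vanishing beyond the total mass. Set $u(0)=v(0)=1$.

The function $h(v)=v-v^2/3$ is nondecreasing on $[0,1]$ and satisfies $0\le h(v)\le\min\{v,\frac23\}$. With $c=h(v(U))$, the product $(v-\mathbf 1_{[0,U]})(h(v)-c)$ is nonpositive everywhere. Hence
$$
\int v\,h(v)\le\int_0^Uh(v)+\tfrac23(V-U)_+ .
$$
Likewise $(u-\mathbf 1_{[0,U]})(u-u(U))\le0$, so $\int u^2\le\int_0^Uu$. Since $h(v)\le uv+\frac23(1-u)$, we obtain
$$
\int_0^Uh(v)\le\int uv+\tfrac23\Big(U-\int u^2\Big).
$$
The last two displays give (11).

Return to $\rho$. Choose, in a Borel way, a point $(\bar u,\bar v)$ of the underlying chain within distance $\delta$ of $(u,v)$. Put $u'=(\bar u-\delta)_+$ and $v'=(\bar v-\delta)_+$. The points $(u',v')$ lie on a chain in $[0,1]^2$, and
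$$
0\le u-u'\le2\delta,\qquad 0\le v-v'\le2\delta .
$$
On $[0,2]^2$ we have $|\partial_uT|+|\partial_vT|\le3(u+v)$. Thus $T(u,v)\le T(u',v')+6\delta(u+v)$. By (11),
$$
\int T(u',v')\,d\rho\le\tfrac23\max\Big\{\int u'\,d\rho,\int v'\,d\rho\Big\}\le\tfrac23\int u\,d\rho .
$$
So (10) has nonpositive integral. ∎

For $s\in[0,1]^{K-1}$ define
$$
t_p(s)=\frac{w_ps_p+w_{p-1}(1-s_{p-1})}{W_p}\in[0,1],
$$
recalling that $w_0=w_K=0$. For any real numbers $y_1,\dots,y_K$,
$$
\sum_{p=1}^KW_p\,t_p(s)\,y_p=\sum_{p=1}^{K-1}w_p\big(s_py_p+(1-s_p)y_{p+1}\big)\le\sum_{p=1}^{K-1}w_p\max\{y_p,y_{p+1}\}.
\tag{12}
$$

**Lemma 2.** *Let $A_\delta=(1+12\delta)/(1-\delta)$. Given $K$, $\delta$ and $\eta>0$, there is $n_0$ such that the following holds. For all form factors, layers, partitions and $m$ as in Section 3, and all $n\ge n_0$, there is $s\in[0,1]^{K-1}$ with*
$$
F_m(n\xi_*)\le F_m\Big(nA_\delta\sum_{p=1}^KW_p\big(1+\gamma t_p(s)\big)^2x_p^2\Big)+\eta n .
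\tag{13}
$$

*Proof.* Consider the family
$$
\begin{aligned}
\xi_s(x)&=2\sum_{p=1}^{K-1}w_p\Big[s_p\big(f(x_p)+g(x_{p+1})\big)+(1-s_p)\big(g(x_p)+f(x_{p+1})\big)\Big]\\
&=2\sum_{p=1}^KW_p\big[t_pf(x_p)+(1-t_p)g(x_p)\big].
\end{aligned}
$$
The two-dimensional marginals of a $\delta$-ordered measure are $\delta$-ordered. By Lemma 1, $\xi_*$ is therefore $\delta$-dominated by the polynomials $\xi_s$ with $s\in\{0,1\}^{K-1}$. For large $n$, Proposition 1 gives $s\in[0,1]^{K-1}$ such that
$$
F_m(n\xi_*)\le F_m(n\xi_s)+\eta n/2 .
$$

Next fix $t\in[0,1]$ and put $A=(1+\gamma t)^2/2\ge\frac12$. We have
$$
tD_f(x)+(1-t)D_g(x)=(1-x)\big(\phi(x)+6\delta\big),\qquad \phi(x)=t\Big(1+\frac{2x}3\Big)+(1-t)\frac{1+x+x^2}3 .
$$
Using $\gamma^2=1-2\gamma<\frac13$, we find
$$
2A-2\phi(0)=(1-t)\big(\tfrac13-\gamma^2t\big)\ge0,\qquad 2A-\phi(1)=\big(2\gamma-\tfrac23\big)t+\gamma^2t^2\ge0 .
$$
As $\phi$ is convex, $\phi(x)\le A(1+x)$ on $[0,1]$. On $[-\delta,0]$ we have $\phi(x)\le\phi(0)\le A$. Since $6\delta\le12\delta A$, it follows that
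$$
tD_f(x)+(1-t)D_g(x)\le A_\delta\,A\,(1-x^2)\qquad\text{on }[-\delta,1].
$$

Every $\delta$-ordered measure is carried by $[-\delta,1]^K$. So $\xi_s$ is $\delta$-dominated by the single polynomial $A_\delta\sum_pW_p(1+\gamma t_p)^2x_p^2$. A second application of Proposition 1 proves (13). In both applications the values at $\mathbf 1$ are bounded by an absolute constant, so $n_0$ depends only on $K,\delta,\eta$. ∎

*Proof of Theorem 1.* The lower bounds are Remark 1. Apply Lemma 2 with $\delta=0$, singleton cells, $m=1$ and $n=\beta^2N$. The model on the right of (13) factorises over the layers, so
$$
p^{DBM}(\beta)\le\sum_p\lambda_pP_p\big((1+\gamma t_p)\beta\sqrt{d_p}\big)+\eta\beta^2 .
$$
Now $1+\gamma t_p=(1-t_p)+t_p\sqrt2$. By the convexity of $P_p$, the sum is at most $L(\beta)+\sum_pW_pt_p\Delta_p(\beta)$. Inequality (12) concludes the proof. ∎

## 5 The ground state of the DBM

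We now prove the analogous bound at zero temperature, with no assumption on the number of states. Set
$$
L_\infty=\sum_{p=1}^K\lambda_p\sqrt{d_p}\,e_p,\qquad
\Gamma_\infty=\gamma\sum_{p=1}^{K-1}\lambda_p\lambda_{p+1}\max\Big\{\frac{e_p}{\sqrt{d_p}},\frac{e_{p+1}}{\sqrt{d_{p+1}}}\Big\}.
$$
For nonempty sets $S,S'$ of unit vectors in Euclidean spaces, write
$$
\mathcal Q(S)=\mathbb E\sup_{\sigma\in S}\sigma\cdot J\sigma,\qquad \mathcal B(S,S')=\mathbb E\sup_{\sigma\in S,\,\tau\in S'}\sigma\cdot J\tau .
$$

**Theorem 2.** *For every $K\ge2$ and $\eta>0$ there is $C(K,\eta)$ such that, for all $N_1,\dots,N_K$ and all layers,*
$$
L_\infty\le e^{DBM}\le L_\infty+\Gamma_\infty+\eta\max_pe_p+\frac{C(K,\eta)}{\sqrt N}.
\tag{14}
$$

*Proof.* For the lower bound, divide $L(\beta)\le p^{DBM}(\beta)$ by $\beta$ and let $\beta\to\infty$.

For the upper bound, let $Q_p=\mathcal Q(S_p)=\sqrt{N_p}\,e_p$ and $Q=\max_pQ_p$. Fix $\delta\in(0,\frac12]$. The squared canonical distance of the process $\sigma\cdot J\sigma$ satisfies
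$$
2-2(\sigma\cdot\tau)^2\ge\min\{|\sigma-\tau|^2,|\sigma+\tau|^2\}.
$$
By Sudakov's minoration [15, Chapter 3], $S_p$ is covered by at most $\exp(C_0Q^2/\delta^2)$ canonical balls of radius $\delta/4$, where $C_0$ is an absolute constant. Each such ball lies in the union of two Euclidean balls of the same radius. We can thus choose the partitions of Section 3 so that the logarithm of the number of cells is at most $K+C_0KQ^2/\delta^2$.

Take $\mu\equiv1$, and take $m$ so small that $m\log|\Sigma|\le1$. For every $\xi$,
$$
0\le F_m(n\xi)-\sqrt n\;\mathbb E\max X_\xi\le1+K+C_0KQ^2/\delta^2 .
$$
Fix $R\ge1$. Let $n_0\ge1$ be given by Lemma 2 with error $R^{-2}$, and choose $n=\max\{R^2Q^2,n_0\}$. Dividing (13) by $\sqrt n$, we obtain
$$
\sqrt N\,e^{DBM}\le\sqrt{A_\delta}\,\sum_p\sqrt{W_p}\,(1+\gamma t_p)\,Q_p+\Big(\frac{C_0K}{\delta^2}+1\Big)\frac QR+1+K+\sqrt{n_0}.
$$
By (12) with $y_p=Q_p/\sqrt{W_p}$, the sum over $p$ is at most $\sqrt N(L_\infty+\Gamma_\infty)$. It is also at most $KQ$, because $W_p\le\frac14$.

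Choose first $\delta$ so that $(\sqrt{A_\delta}-1)K\le\eta/2$, and then $R$ so that $(C_0K/\delta^2+1)/R\le\eta/2$. Since $Q\le\sqrt N\max_pe_p$, the claim follows. ∎

**Corollary 1.** *For every $\eta>0$ there is $C_\eta$ such that, in any dimensions, all nonempty sets of unit vectors with $\mathcal Q(S)\ge\mathcal Q(S')$ satisfy*
$$
\frac{\mathcal Q(S)+\mathcal Q(S')}{\sqrt2}\;\le\;\mathcal B(S,S')\;\le\;(1+\eta)\,\mathcal Q(S)+\frac{\mathcal Q(S')}{\sqrt2}+C_\eta .
\tag{15}
$$

*Proof.* For finite sets, apply Theorem 2 with $K=2$ and $N_1=N_2=1$. The general case follows by approximation with finite subsets. ∎

Taking $S=S'$ gives (2).

## 6 Optimality of the upper bound

We show that $\Gamma$ cannot be replaced in (9) by a smaller multiple of itself, even if $L$ is replaced by the optimised bound $L^*$.

The extremal machines alternate two kinds of layers. The first consists of softmax units, and behaves like Derrida's random energy model [12]. In the second, most neurons are frozen.

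**Theorem 3.** *Fix $K\ge2$ and positive rational form factors. Let $I$ be the set of odd layers or the set of even layers. Let $c_1,\dots,c_K>0$ satisfy $c_p\ge c_r$ whenever $p\in I$ and $|r-p|=1$. For every $\eta\in(0,1)$ there are $\alpha,\beta_0>0$ and, for all large $N$ divisible by a suitable integer, binary layers such that*
$$
\Big|\frac{e_p}{\alpha c_p\sqrt{d_p}}-1\Big|\le\eta\quad\text{for all }p,\qquad e^{DBM}\ge L_\infty+(1-\eta)\Gamma_\infty,
\tag{16}
$$
$$
p^{DBM}(\beta)\ge L^*(\beta)+(1-\eta)\Gamma(\beta)\qquad\text{for all }\beta\ge\beta_0 .
\tag{17}
$$
*Moreover $\Gamma(\beta)\ge1$ for $\beta\ge\beta_0$.*

*If the widths are equal, $K$ is $2$ or odd, and $c_p=d_p^{-1/2}$, then the layers can be taken identical and invariant under $\sigma\mapsto-\sigma$.*

*Proof.* *The layers.* Let $\varepsilon<1$ be a small power of $\frac12$, and let $R$ be large. Put $\varepsilon_p=1$ for $p\in I$ and $\varepsilon_p=\varepsilon$ otherwise. Set
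$$
v_p=\varepsilon_p(2-\varepsilon_p),\qquad \kappa_p=\Big\lceil\exp\frac{R\,c_p^2d_p}{2v_p}\Big\rceil .
$$
Let $\ell$ be a power of $2$ with $\varepsilon\ell\ge\max_p\kappa_p$, and let $\alpha=\sqrt{R/\ell}$. Take $N$ so that every $n_p=N_p/\ell$ is an integer.

Split layer $p$ into $n_p$ blocks of $\ell$ neurons. In each block, freeze $(1-\varepsilon_p)\ell$ neurons at $+1$. Require the remaining neurons to display one of $\kappa_p$ fixed rows of a Hadamard matrix of order $\varepsilon_p\ell$. After normalisation, the states of the layer have the form
$$
\sigma_p=\sqrt{1-\varepsilon_p}\;o_p+\sqrt{\varepsilon_p}\;\tau_p .
$$
Here $o_p$ is a fixed unit vector on the frozen neurons, absent for $p\in I$, and $\tau_p$ is a unit vector on the free ones.

Let $\mathfrak m(\kappa)\sim\sqrt{2\log\kappa}$ be the expected maximum of $\kappa$ independent standard Gaussians. The rows of a Hadamard matrix are orthogonal, so a standard Gaussian vector $Z$ satisfies
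$$
\mathbb E\max_{\tau_p}\,\tau_p\cdot Z=\sqrt{n_p}\;\mathfrak m(\kappa_p).
\tag{18}
$$
Below, $o(1)$ denotes a quantity that tends to zero as $R\to\infty$ and then $\varepsilon\to0$, uniformly in $N$.

*The SK energies.* The overlap $x=\sigma_p\cdot\sigma_p'$ lies in $[1-\varepsilon_p,1]$, and $1-x=\varepsilon_p(1-\tau_p\cdot\tau_p')$. Hence
$$
v_p\,(1-\tau_p\cdot\tau'_p)\le1-x^2\le v_p .
$$
Apply the Sudakov–Fernique inequality, comparing from below with $\sqrt{v_p}\,\tau_p\cdot Z$ and from above with $\kappa_p^{n_p}$ independent variables of variance $v_p$. This gives
$$
\sqrt{v_pn_p}\;\mathfrak m(\kappa_p)\le\mathcal Q(S_p)\le\sqrt{2v_pn_p\log\kappa_p}.
$$
So $e_p=(1+o(1))\,\alpha c_p\sqrt{d_p}$. Every pair of adjacent layers has exactly one member in $I$, and therefore
$$
L_\infty=(1+o(1))\,\alpha\sum_pW_pc_p,\qquad\Gamma_\infty=(1+o(1))\,\alpha\gamma\sum_{p\in I}W_pc_p .
\tag{19}
$$

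*The DBM energy.* We choose a configuration in two rounds. First reveal the couplings incident to frozen neurons. In $H/\sqrt N$, they produce on each layer $p\in I$ a Gaussian field with independent entries of variance $2(1-\varepsilon)W_p$. Choose $\sigma_p$ to maximise its energy in this field.

The remaining couplings are independent of these choices. They produce on $\tau_p$, for each $p\notin I$, a Gaussian field with independent entries of variance $2\varepsilon W_p$. Choose $\tau_p$ optimally.

Each coupling is counted exactly once. By (18),
$$
\begin{aligned}
e^{DBM}&\ge\sum_{p\in I}\sqrt{\frac{2(1-\varepsilon)W_pn_p}N}\;\mathfrak m(\kappa_p)+\sum_{p\notin I}\sqrt{\frac{2\varepsilon W_pn_p}N}\;\mathfrak m(\kappa_p)\\
&=(1+o(1))\,\alpha\Big(\sqrt2\sum_{p\in I}W_pc_p+\sum_{p\notin I}W_pc_p\Big).
\end{aligned}
$$
By (19), the last expression is $L_\infty+(1+o(1))\Gamma_\infty$. Fix $\varepsilon$ and $R$ so that (16) holds with $\eta/2$ in place of $\eta$.

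*Positive temperature.* Binary layers satisfy $e_p\le\sqrt{2\log2}$ and
$$
0\le P_p(\beta)-\beta e_p\le\log2,\qquad 0\le p^{DBM}(\beta)-\beta e^{DBM}\le\log2 .
$$
We next bound the gain from optimising $a$ in (3). The number $\sqrt{w_p}$ is the geometric mean of $\lambda_p\sqrt{a_p}$ and $\lambda_{p+1}/\sqrt{a_p}$, so it is within $|r_p|$ of both. With $r_0=r_K=0$, the triangle inequality gives
$$
\lambda_p\sqrt{\theta_p(a)}\le\sqrt{W_p}+|r_{p-1}|+|r_p| .
$$
Since $0\le P_p'\le\sqrt{2\log2}$,
$$
0\le L^*(\beta)-L(\beta)\le\sum_{p=1}^{K-1}\sup_{r\ge0}\Big(2\sqrt{2\log2}\;\beta r-\frac{\beta^2r^2}2\Big)\le4K\log2 .
$$
Consequently
$$
p^{DBM}(\beta)-L^*(\beta)=\beta\big(e^{DBM}-L_\infty\big)+O(1),\qquad\Gamma(\beta)=\beta\,\Gamma_\infty+O(1),
$$
uniformly in $N$ and $\beta$. By (19), $\Gamma_\infty$ is bounded away from zero uniformly in $N$. So (17) and $\Gamma(\beta)\ge1$ hold once $\beta_0$ is large enough.

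*Identical layers.* In the stated cases, the numbers $c_p=d_p^{-1/2}$ satisfy the hypothesis with $I$ the odd layers. The construction then uses only two sets, $S_1$ and $S_2$, each with SK energy $(1+o(1))\alpha$. Replace every layer by
$$
S=S_1\cup S_2\cup(-S_1)\cup(-S_2).
$$
This cannot decrease $e^{DBM}$. The form $\sigma\cdot J\sigma$ is even, and its maximum over any set of unit vectors has variance at most $1$. Hence
$$
0\le\mathcal Q(S)-\max\{\mathcal Q(S_1),\mathcal Q(S_2)\}\le2 .
$$
For large $N$ we thus still have $e_p=(1+o(1))\alpha$ and (19). The rest of the proof is unchanged. ∎

**Remark 2.** With $K=2$ and equal widths, Theorem 3 shows that the upper bound in (15) is asymptotically attained for every prescribed ratio $\mathcal Q(S')/\mathcal Q(S)\in(0,1]$. Its last assertion shows that the constant $1+1/\sqrt2$ in (2) is optimal, already among symmetric subsets of the hypercube. The constant $\sqrt2$ is asymptotically attained by the unit sphere of $\mathbb R^n$, for which $\mathcal B\sim2\sqrt n$ and $\mathcal Q\sim\sqrt{2n}$.

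**Remark 3.** For full hypercubes, the best constant at zero temperature is smaller and follows from classical tools. Here $e_p$ tends to the SK ground state energy $e_*$, numerically about $1.079$ in this normalisation. Chevet's comparison $1-xy\le(1-x)+(1-y)$ gives
$$
e^{DBM}\le\frac2{\sqrt\pi}\sum_p\lambda_p\sqrt{d_p}.
$$
For $K=2$, fixing $\sigma_1$ and optimising $\sigma_2$ gives $e^{DBM}\ge\frac2{\sqrt\pi}\lambda_2\sqrt{\lambda_1}$. The ratio of these two bounds tends to $1$ as $\lambda_1\to0$. The supremum over all shapes of $\limsup_{N}e^{DBM}/L_\infty$ is therefore $2/(\sqrt\pi\,e_*)\approx1.045$.

## 7 Conclusions

The $K$ SK models introduced in [1] control the DBM from both sides, whatever the internal structure of its layers. A pair of adjacent layers can gain over the lower bound, but the gain is limited by the larger of the two quantities $\Delta_p,\Delta_{p+1}$ rather than by their sum. Machines that alternate softmax layers with almost frozen layers realise this gain at low temperature, to any prescribed accuracy.

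For two layers of equal width, this gives the largest possible ground state energy, to leading order, for any given ratio of the two SK energies. At larger depth we have proved optimality when the numbers $e_p/\sqrt{d_p}$ alternate in size, which includes the case where they are all equal. We have not determined the best bound for other prescribed profiles.
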